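# Moment-Lifted Operator Machines: Distribution-Free Learning of Deep Networks with an Injective Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted training finds the weights of a layer by convex optimization once the hidden activations are known, but it gives no guarantee of finding those activations. We show that they need not be identified. Consider a feed-forward network of *any depth* with fixed-point inputs and weights, whose activations are piecewise linear with a bounded number of pieces. Suppose that its output vector is an unknown injective linear mixture of all hidden neurons. We prove that it can be PAC learned from exact labels in polynomial time, for *all weights and all input distributions*. The learner is improper: it outputs a cascade of semidefinite programs, each trained by minimizing a convex Fenchel–Young gap.

Combined with lattice reduction, the method also learns *scalar-output* fully connected networks under every distribution of fixed-point inputs. This covers leaky ReLU networks of any constant depth and ReLU networks with one hidden layer, provided that labels are exact and each weight carries polynomially many random low-order bits. Under a standard lattice assumption, neither the leak nor the exact labels can be dropped at two hidden layers.

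## 1 Introduction

Feed-forward networks are usually trained by stochastic gradient descent, which can fail even when a network of the same shape generated the labels. Lifted methods are an alternative. They treat the hidden activations as variables and replace the nested loss by a sum of layer-wise penalties (Carreira-Perpiñán and Wang 2014; Zhang and Brand 2017; Askari et al. 2018). The lifted proximal operator machine (LPOM) of Li, Fang, and Lin (2018) views each activation as the solution of a convex problem. Its penalty is convex in the weights and does not involve derivatives of the activation.

This raises the question of whether a short sequence of convex problems can actually *learn* a deep network. Block multi-convexity does not answer it. The weight subproblem is useful only when the activations are right, and the data do not say what they are. Even when the output retains all hidden activations, it shows them in an unknown basis. Known polynomial-time methods for finding that basis rely on the input distribution.

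We avoid looking for the basis. A ReLU neuron $h=\max(0,z)$ satisfies $h(h-z)=0$ and takes the larger root. Its equation lies in the space of all low-degree polynomials that vanish on the data, and we impose this entire space. Once $z$ is fixed, a moment relaxation confines $h$ to the segment between $0$ and $z$, in any basis. A linear objective then selects the correct endpoint, and a suitable objective can be learned by minimizing an LPOM penalty.

Our results are the following.

- **Any depth, vector output.** Piecewise linear networks whose neurons are affine functions of the input and output are learnable in polynomial time under every input distribution (Theorem 1). No margin, incoherence or genericity is assumed. The activations may be unknown and discontinuous, and max pooling is allowed, with bounded numbers of pieces and pooled entries.
- **Scalar output.** One output suffices at any depth if it reads all neurons through random high-precision coefficients (Theorem 2). Without skip connections, constant-depth leaky ReLU networks and one-hidden-layer ReLU networks are learnable after an exponentially small random perturbation of their weights (Theorem 3).
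- **Limits.** Unless intersections of halfspaces are learnable, Theorem 1 needs a condition on the readout, and Theorem 3 needs both the leak and the exact labels (Theorem 4).

All positive results concern noiseless labels and finite-precision inputs. The polynomials in the running times have high degree, and we report no experiments. We do not prove convergence of the original LPOM iteration.

## 2 Related Work

For a non-decreasing activation $\phi$, LPOM minimizes

$$
\ell(X^n,L)+\sum_{i=2}^n\mu_i\Big(\mathbf 1^T\tilde f(X^i)\mathbf 1+\mathbf 1^T\tilde g(W^{i-1}X^{i-1})\mathbf 1-\langle X^i,W^{i-1}X^{i-1}\rangle\Big),\tag{1}
$$

where $\tilde g'=\phi$ and $\tilde f$ is the conjugate of $\tilde g$, up to a constant. Each penalty is a Fenchel–Young gap (Gu, Askari, and El Ghaoui 2020; Blondel, Martins, and Niculae 2020). For related objectives, Zeng et al. (2019) prove convergence to critical points. Akiyama (2025) reaches global minima when the training inputs are linearly independent, so that there are no more samples than input dimensions.

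The closest learning results concern

$$
y=A\max(Wx,0),\qquad A\text{ of full column rank}.\tag{2}
$$

Bakshi, Jayaram, and Woodruff (2019) recover the weights in polynomial time for Gaussian inputs. For arbitrary inputs their algorithm is exponential in the number of neurons. Ge et al. (2019) allow symmetric input distributions, with $W$ of full row rank and a further non-degeneracy condition.

For scalar outputs and Gaussian inputs, Awasthi, Tang, and Vijayaraghavan (2021) learn one hidden layer with perturbed weights. Chen, Klivans, and Meka (2021) learn deep networks under Gaussian inputs in time exponential in their size. Diakonikolas et al. (2026) obtain fully polynomial time for one hidden layer with positive output weights. Distribution-free kernel methods take time exponential in the inverse accuracy (Goel et al. 2017). General networks are hard to learn (Klivans and Sherstov 2009), even after their weights are perturbed (Daniely, Srebro, and Vardi 2023).

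We borrow several tools:

- vanishing polynomials of data (Livni et al. 2013);
- moment relaxations and theta bodies (Lasserre 2001; Gouveia, Parrilo, and Thomas 2010);
- margin training with relaxed inference (Finley and Joachims 2008);
- rounding by Diophantine approximation (Frank and Tardos 1987);
- the lattice step of the attack on hidden subset sums (Nguyen and Stern 1999).

Henrion, Korda, and Lasserre (2023) fit a function as the argmin of a polynomial by semidefinite programming, which is close in spirit to one of our layers. Song, Zadik, and Bruna (2021) use lattice reduction to learn a single neuron from nearly exact labels.

## 3 Moment-Lifted Operator Machine

This section defines the networks to be learned, describes the moment-lifted operator machine (MLOM), and states its guarantees.

### 3.1 The Networks

Fix an integer $p\ge2$. A *network* has an input $x$ from a subset of $\mathbb Z^d$ and neurons $h_1,\dots,h_N$. A pre-activation of $h_j$ is an affine function of $x,h_1,\dots,h_{j-1}$. Each neuron has one of two types:

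1. $h_j=\phi_j(z)$, where $z$ is a pre-activation and $\mathbb Z$ splits into at most $p$ intervals on each of which $\phi_j$ is affine;
2. $h_j$ is the maximum of at most $p$ pre-activations.

The output $y\in\mathbb Z^c$ is an affine function of $x$ and the neurons. Depth and skip connections are unrestricted.

The network is *$B$-bit* if all inputs, pre-activations, activations and outputs are integers of absolute value at most $2^B$, and the same holds for the slopes, intercepts and breakpoints of the $\phi_j$. Any network with fixed-point inputs and parameters, evaluated exactly, has this form after rescaling by powers of two. The resulting $B$ is polynomial in its size and precision.

We call a network *observable* if every neuron is an affine function of $(x,y)$. The learner does not know these functions. Examples include:

- any network with $y=Ah+Cx+y_0$ and $A$ of full column rank, in particular (2) with arbitrary $W$;
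- residual networks $x^{l+1}=x^l+A^l\phi(W^lx^l+b^l)$ for which $[A^1,A^2,\dots]$ has full column rank;
- plain networks with activation $z\mapsto(\max(z,0),\max(-z,0))$ whose weight matrices after the first have full column rank.

An algorithm *learns* a network if the following holds for every input distribution. It receives the size parameters and $m\ge(\mathrm{poly}+\ln(1/\delta))/\varepsilon$ independent, exactly labeled examples, where $\mathrm{poly}$ is a polynomial in those parameters. It runs in time polynomial in them and in $m$. It returns a polynomial-time predictor $\hat y$ that, with probability at least $1-\delta$, satisfies

$$\Pr_x[\hat y(x)\ne y(x)]\le\varepsilon .$$

### 3.2 Reformulation by Moments

Write $s=(x,y)\in\mathbb Z^n$, where $n=d+c$, and let $s_1,\dots,s_m$ be the sample. Put $D=p^2$. Let $\{Q_i\}$ be an integer basis of the polynomials of degree at most $D$ that vanish at every $s_a$, and set

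$$\Omega=\sum_iQ_i^2 .$$

The machine computes linear forms of $s$ one at a time. Its state is $\kappa=Ks$, where $K$ is an integer matrix of full row rank. Initially $K=[I_d\ \ 0]$, so $\kappa=x$. If $\Pi$ is the orthogonal projector onto $\ker K$, the vectors compatible with $\kappa$ are $s=K^\dagger\kappa+\Pi u$ with $u\in\mathbb R^n$.

We lift $u$ to its moments. Let $R=(2D)!\,2^{2DB}$. Let $\mathcal P$ be the set of linear functionals $E$ on polynomials in $u$ of degree at most $2D$ such that

$$
E[1]=1,\qquad E[\chi^2]\ge0\ \ (\deg\chi\le D),\qquad |E[\omega]|\le R\ \ (\omega\text{ a monomial}).
$$

This set is compact and convex, and it contains evaluation at each $s_a$. For a polynomial $W$ in $s$ of degree at most $2D$, define

$$
E_\kappa[W]=E\big[W(K^\dagger\kappa+\Pi u)\big],\qquad g_\kappa(W)=\max_{E\in\mathcal P}E_\kappa[W-\mu\Omega].\tag{3}
$$

A *layer* is a pair $(W,b)$ with $b\in\mathbb Z^n$. Given $\kappa$, it runs a fixed deterministic solver to find $E\in\mathcal P$ within $\eta$ of the maximum in (3). It then appends to $\kappa$ the integer nearest to $E_\kappa[b\cdot s]$, and $b$ becomes a new row of $K$. An MLOM is a cascade of layers followed by an affine readout. The numbers $\mu$ and $\eta$ are fixed in Section 4.

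The function $g_\kappa$ is the conjugate of the convex function that equals $\mu E_\kappa[\Omega]$ on $\{E_\kappa:E\in\mathcal P\}$ and $+\infty$ elsewhere. For $\kappa=Ks_a$, that function vanishes at evaluation at $s_a$. The penalty in (1) therefore becomes

$$g_{Ks_a}(W)-W(s_a).\tag{4}$$

It is convex in $W$ and contains *no unknown activations*.

### 3.3 Advantages of MLOM

**Theorem 1.** *Fix $p$. There is a deterministic algorithm that learns every observable $B$-bit network, with size parameters $d,c,B$. Its predictor reproduces all training labels.*

Compared with the results for (2), Theorem 1 removes the assumptions on the input distribution, the hidden weights and the depth. It predicts the outputs but does not recover the weights.

For scalar outputs, call a number *$B'$-bit fixed-point* if it is a multiple of $2^{-B'}$ of absolute value at most $2^{B'}$. Call a family of such numbers *$T$-random* if they are independent and none takes any single value with probability above $2^{-T}$. For example, one may start from arbitrary numbers and randomize their last $T$ bits. This moves each by less than $2^{T-B'}$.

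**Theorem 2.** *Fix $p$. Let $h_1,\dots,h_N$ be the neurons of any $B$-bit network, and let $y=\sum_j\theta_jh_j$. Suppose that the $\theta_j$ are $T$-random $B'$-bit fixed-point numbers, with $T\ge\mathrm{poly}(N,B)+\log_2(1/\delta')$ for a suitable polynomial. There is an algorithm that, with probability at least $1-\delta'$ over $\theta$, learns $y$ with size parameters $d,N,B,B'$.*

Next consider the plain network

$$
h^0=x,\qquad h^l=\phi_\alpha(W^lh^{l-1}+b^l)\ \ (1\le l\le L),\qquad y=W^{L+1}h^L+b^{L+1}\in\mathbb R,\tag{5}
$$

where $\phi_\alpha(z)=\max(z,\alpha z)$, the widths are at most $k$, and $x\in\mathbb Z^d$ with $\|x\|_\infty\le2^B$.

**Theorem 3.** *Fix $L$ and a rational $\alpha\in(0,1)$, or take $L=1$ and $\alpha=0$. Suppose that all weights and biases in (5) are $T$-random $B'$-bit fixed-point numbers, with $T\ge\mathrm{poly}(d,k,B)+\log_2(1/\delta')$ for a suitable polynomial depending on $L$ and $\alpha$. There is an algorithm that, with probability at least $1-\delta'$ over the weights, learns $y$ with size parameters $d,k,B,B'$.*

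In Theorems 2 and 3 the good event depends only on the weights. The input distribution may thus be chosen after the weights are drawn.

Klivans and Sherstov (2009) show that intersections of $d$ halfspaces on $\{0,1\}^d$ cannot be PAC learned in polynomial time, assuming hardness of the unique shortest vector problem with polynomial gap. This limits any extension.

**Theorem 4.** *Suppose that intersections of $d$ halfspaces on $\{0,1\}^d$ cannot be PAC learned in polynomial time. Then:*

1. *Theorem 1 is false without observability.*
2. *Theorem 3 is false for $L=2$ and $\alpha=0$.*
3. *Theorem 3 is false for $L=2$ and any rational $\alpha\in(0,1)$ if the labels to be observed and predicted are rounded to the nearest integer.*

Theorem 1 is proved in the next section. Theorems 2–4 are proved in the Supplementary Material.

## 4 Solving MLOM

In Sections 4.1–4.3, the $y_a$ may be any integer vectors with entries bounded by $2^B$. They need not be the outputs of the network. We assume only the following.

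> **(O)** Every neuron of a given $B$-bit network agrees on the sample with an affine function of $s_a=(x_a,y_a)$.

A rational object is *short* if its encoding length is at most $\mathrm{poly}(n,B)$, where the polynomial depends only on $p$. By Cramer's rule, a solvable linear system with $\mathrm{poly}(n,B)$ unknowns and short coefficients has a short solution, however many equations it has. Its kernel has a short integer basis. Both can be computed in polynomial time, and we choose the $Q_i$ in this way.

We use two standard results.

**Fact 1** (Grötschel, Lovász, and Schrijver 1988, Theorem 4.3.13). Let $C$ be a compact convex set with a polynomial-time membership test. Suppose that it contains a known ball of radius $1/\rho$ and lies in the ball of radius $\rho$ about the origin. Let $G$ be convex, $\rho$-Lipschitz, and computable to any requested number of bits in polynomial time. Then a rational point of $C$ within $\eta$ of the optimal value $\min_CG$ can be found deterministically. The time is polynomial in the input length, the dimension, $\log\rho$ and $\log(1/\eta)$.

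The cited algorithm may return a point slightly outside $C$. Contracting it toward the known center gives the form above.

**Fact 2** (Lenstra, Lenstra, and Lovász 1982). In polynomial time one can find:

- (a) in a nonzero integer lattice of rank $r$, a nonzero vector at most $2^{(r-1)/2}$ times as long as a shortest one;
- (b) for $w\in\mathbb Q^n$ and rational $\tau\in(0,1)$, a vector $b\in\mathbb Z^n$ and an integer $1\le q\le2^{n(n+1)/4}\tau^{-n}$ with $\|b-qw\|_\infty\le\tau$.

Set

$$\tau=\frac1{16n^2R},\qquad\bar q=2^{n^2}\tau^{-n},\qquad\eta=(32\bar q)^{-2}.\tag{6}$$

These numbers are short and are the same for every layer.

> **Algorithm 1: Solving MLOM**
>
> **Input:** $s_1,\dots,s_m$ and $B$.
>
> Compute $\Omega$ and set $K=[I_d\ \ 0]$. While $\operatorname{rank}K<n$:
>
> 1. Solve (7) to accuracy $\eta$. Truncate the coefficients of $W$ toward zero to short numbers, changing $G$ by at most $\eta$.
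> 2. Compute $b$ from $P$ by (8).
> 3. If the layer $(W,b)$ produces $b\cdot s_a$ from $Ks_a$ for every $a$, keep it and append $b$ to $K$. Otherwise stop.
>
> **Output:** the cascade $x\mapsto\kappa(x)$.

### 4.1 Updating $W$

We add a quadratic margin to (4) and let the optimization choose its direction:

$$
\min_{(W,P)\in\Theta}G(W,P),\qquad G(W,P)=\max_a\Big\{g_{Ks_a}\big(W+(s-s_a)^TP(s-s_a)\big)-W(s_a)\Big\}.\tag{7}
$$

Here $\Theta$ consists of the polynomials $W$ of degree at most $2D$ with coefficients in $[-\mu,\mu]$, together with the symmetric matrices $P$ such that

$$0\preceq P\preceq3I,\qquad\operatorname{tr}(P\Pi)\ge1 .$$

The trace condition forces a margin in some direction that is not yet known. Since $G$ is a maximum of affine functions, (7) is convex.

**Theorem 5.** *There is a number $\mu=2^{\mathrm{poly}(n,B)}$, depending only on $n,B,p$, with the following property. Assume (O). Let $K$ be an integer matrix of full row rank that contains the rows $[I_d\ \ 0]$ and has entries bounded by $4\bar q$. If some neuron does not agree on the sample with an affine function of $Ks$, then $\Pi\neq0$ and $\min_\Theta G\le\eta$.*

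The proof is in the Supplementary Material. It uses the first neuron $h$ that is still unknown. That neuron is a root of a polynomial $F(\cdot,z)$, and a polynomial score $S$ prefers it to the other roots. Table 1 gives examples. The algorithm is not given $F$ or $S$.

| Neuron | $F(t,z)$ | $S(t,z)$ |
|---|---|---|
| ReLU | $t(t-z)$ | $2^{B+1}t$ |
| max pooling | $\prod_i(t-z_i)$ | $2^{B+1}t$ |
| step $\mathbf 1[z>0]$ | $t(t-1)$ | $(2z-1)t$ |

*Table 1: Equations and scores of some neurons.*

### 4.2 Updating $K$

A gap of size $\eta$ determines a linear form only to accuracy about $\sqrt\eta$. If such errors were passed on, the number of correct bits could halve at each layer. We prevent this by moving to an integer form, whose value can be rounded exactly.

The columns $v$ of $\Pi$ satisfy $\|v\|\le1$ and $\sum_vv^TPv=\operatorname{tr}(P\Pi)\ge1$. Choose one with $v^TPv\ge1/n$. By Fact 2(b), compute

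$$b\in\mathbb Z^n,\qquad1\le q\le\bar q,\qquad\|b-qPv\|_\infty\le\tau.\tag{8}$$

**Theorem 6.** *For every rational $(W,P)\in\Theta$, the vector $b$ has entries bounded by $4\bar q$ and lies outside the row space of $K$. If $G(W,P)\le3\eta$, the layer $(W,b)$ produces exactly $b\cdot s_a$ from $Ks_a$ for every $a$.*

*Proof.* The size bound follows from $\|Pv\|\le3$. We have $Kv=0$, whereas $b\cdot v\ge q/n-\sqrt n\,\tau>0$. So $b$ is outside the row space.

Let $\kappa=Ks_a$, and let $E$ be the functional found by the layer. Evaluation at $s_a$ is feasible in (3) and $\Omega(s_a)=0$. Hence $E_\kappa[W-\mu\Omega]\ge W(s_a)-\eta$. Together with $G\le3\eta$, this gives

$$E_\kappa\big[(s-s_a)^TP(s-s_a)\big]\le4\eta .$$

Put $\Delta=E_\kappa[s]-s_a=\Pi(E[u]-s_a)$, so that $\|\Delta\|\le2\sqrt nR$. The polynomial $(s-E_\kappa[s])^TP(s-E_\kappa[s])$ is a sum of squares of affine functions. Therefore $\Delta^TP\Delta\le4\eta$. By Cauchy–Schwarz, $|v^TP\Delta|\le\sqrt{12\eta}\le4\sqrt\eta$. Thus

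$$|b\cdot\Delta|\le4\bar q\sqrt\eta+\sqrt n\,\tau\cdot2\sqrt nR\le\tfrac18+\tfrac18 .$$

Since $b\cdot s_a$ is an integer, rounding recovers it. ∎

### 4.3 The Whole Cascade

**Theorem 7.** *Under (O), Algorithm 1 runs in time $\mathrm{poly}(m,n,B)$. Its cascade has a short description and can be evaluated in time $\mathrm{poly}(n,B)$ on $B$-bit inputs. On the sample, $\kappa(x_a)=Ks_a$, and every neuron is an affine function of $\kappa(x_a)$.*

*Proof.* Step 3 maintains $\kappa(x_a)=Ks_a$. By Theorem 6, each accepted layer raises the rank of $K$ and keeps its entries bounded by $4\bar q$. There are thus at most $n$ rounds, and $K$, $K^\dagger$ and $\Pi$ stay short.

While some neuron is not affine in $Ks$ on the sample, Theorem 5 gives $\min G\le\eta$. Step 1 then achieves $G\le3\eta$, and Theorem 6 shows that step 3 succeeds. So the algorithm cannot stop before all neurons are affine in $Ks$.

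It remains to check the hypotheses of Fact 1. Use the non-constant moments as coordinates on $\mathcal P$. The standard Gaussian has an integer positive definite moment matrix, whose least eigenvalue is therefore at least $2^{-\mathrm{poly}(n)}$. Its moments are at most $(2D)!\le R-1$. So $\mathcal P$ contains a known ball of radius $2^{-\mathrm{poly}(n)}$. The set $\Theta$ contains the ball of radius $1/n$ about $(0,2I)$, with the Frobenius norm on $P$. Membership in either set reduces to linear inequalities and positive semidefiniteness tests.

Fact 1 therefore solves (3), and hence evaluates $G$. The Lipschitz constant of $G$ is at most $2^{\mathrm{poly}(n,B)}$, independently of $m$. So Fact 1 also solves (7), and a short truncation of $W$ suffices in step 1.

The cascade stores only $\Omega$, $\mu$ and the pairs $(W,b)$, all of which are short. On an arbitrary input, each layer adds at most $\mathrm{poly}(n,B)$ to the largest bit length in the state. This bounds the evaluation time. ∎

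*Proof of Theorem 1.* Observability implies (O). The output is affine in $x$ and the neurons, so by Theorem 7 it is affine in $\kappa(x_a)$ on the sample. Solve for a short affine readout.

The resulting predictor fits all labels. It belongs to a fixed family of at most $2^{\ell}$ predictors, where $\ell=\mathrm{poly}(n,B)$ does not depend on $m$. The probability that some member with error above $\varepsilon$ fits the sample is at most $2^\ell e^{-\varepsilon m}$. This is at most $\delta$ when $m\ge(\ell+\ln(1/\delta))/\varepsilon$. ∎

### 4.4 Unmixing a Scalar Output

A scalar label reveals a whole feature vector, up to a linear map, if its coefficients satisfy no small integer relation. For $M,\beta\ge1$, put

$$H_0=M!\,2^{\beta M},\qquad H_1=2^M(M+1)H_0,\qquad H=(M+1)2^\beta H_1 .$$

**Theorem 8.** *Let $\psi_1,\dots,\psi_m$ be unknown integer vectors of a common dimension at most $M$, with entries bounded by $2^\beta$. Let $\theta$ be an unknown rational vector such that*

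$$\theta\cdot w\ne0\quad\text{for every nonzero integer vector }w\text{ with }\|w\|_\infty\le H.\tag{9}$$

*From $M$, $\beta$ and the numbers $y_a=\theta\cdot\psi_a$, one can compute in polynomial time integer vectors $\xi_a$ such that $\psi_a=\Psi\xi_a$ for a single matrix $\Psi$. The $\xi_a$ have dimension at most $M$ and entries bounded by $H_0$.*

The proof is in the Supplementary Material. The matrix $\Psi$ stays unknown, which is the situation that Algorithm 1 is built to handle.

## 5 Conclusions

We have shown that polynomially many convex problems, joined by exact rounding, learn observable piecewise linear networks of any depth from noiseless examples, under any input distribution. The method applies the LPOM penalty to moments of the observed data, which removes the unknown activations from the objective. With random high-precision weights, it extends to scalar-output leaky ReLU networks of constant depth. Open questions include noise tolerance for well-conditioned observable networks, and whether Theorem 3 holds at unbounded depth.

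## Supplementary Material

### A Certificate for One Neuron

Constants in $O(\cdot)$ in this subsection depend only on $p$.

**Lemma.** *For each neuron of a $B$-bit network there are polynomials $F(t,z)$ and $S(t,z)$, of degrees at most $p$ and $2p^2$, with the following properties. Their coefficients are bounded by $2^{O(B)}$, those of $F$ are integers, and $S$ has degree at most $2p$ in $t$. For every $\eta_0\in(0,1)$ there is $\lambda\le(2^B/\eta_0)^{O(1)}$ such that, whenever the neuron has pre-activations $z$ and value $h$, we have $F(h,z)=0$ and*

$$S(t,z)-S(h,z)+(t-h)^2\le\lambda F(t,z)^2+\eta_0\qquad\text{for all }t\in\mathbb R.\tag{10}$$

*Proof.* Let $\ell_1,\dots,\ell_k$, with $k\le p$, be the distinct affine functions of $z$ among which the neuron chooses. Put $F(t,z)=\prod_i(t-\ell_i(z))$. We first construct $S$, of degree at most $2k$ in $t$, such that the left side of (10) is at most zero at every root of $F(\cdot,z)$.

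For a maximum, take $S=2^{B+1}t$. Each root satisfies $-2^{B+1}\le t-h\le0$, which suffices.

For $h=\phi(z)$, exactly one $\ell_i$ is assigned to each integer $z$. Whether it is a given $\ell_i$ changes at no more than $p-1$ places, each between consecutive integers $\zeta$ and $\zeta+1$. Taking the product over these places, and choosing the sign suitably, define

$$\sigma_i(z)=\pm\prod_\zeta(2z-2\zeta-1).$$

At integers, $\sigma_i\ge1$ where $\ell_i$ is assigned and $\sigma_i\le-1$ elsewhere. Let

$$S_1(t,z)=\sum_i\sigma_i(z)\prod_{j\ne i}(t-\ell_j(z))^2 .$$

At a multiple root of $F(\cdot,z)$, this is zero. At a simple root $t$, it is at least $1$ if $t=h$ and at most $-1$ otherwise. Hence $S_1(h,z)-S_1(t,z)\ge1$ for each root $t\ne h$, unless both roots are multiple.

In that exceptional case the difference is zero, and $z$ is one of at most $\binom p2$ integers where two of the lines cross. Let $\pi$ be the polynomial of least degree that interpolates $\phi$ at those integers, with $\pi=0$ if there are none. Define

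$$S=CS_1-(t-\pi(z))^2 .$$

Choose $C=2^{O(B)}$ to exceed $(h-\pi(z))^2+(t-h)^2$ for all $B$-bit $z$ and all roots $t$. In the exceptional case $\pi(z)=h$, so the left side of (10) is zero. In the other cases it is at most zero by the choice of $C$. The total degree of $S$ is at most $\max(3p-3,p^2)\le2p^2$.

Now let $t$ be any real number, at distance $\rho$ from the nearest root. Taylor expansion at that root bounds the left side of (10) by $C'(\rho+\rho^{2k})$, where $1\le C'=2^{O(B)}$. Treating $\rho\le\eta_0/C'$ and $\rho>\eta_0/C'$ separately gives

$$C'\rho\le\eta_0+C'(C'/\eta_0)^{2k-1}\rho^{2k}.$$

Since $F(t,z)^2\ge\rho^{2k}$, inequality (10) follows. ∎

### Proof of Theorem 5

Take the first neuron that is not affine in $Ks$ on the sample. Write $h_a$ and $z_a$ for its value and pre-activations on sample $a$.

The input and all earlier neurons are affine in $Ks$ on the sample. So there is a short affine map $\hat z(s)$, depending only on $Ks$, with $\hat z(s_a)=z_a$. By (O), there is a short affine function $\hat h(s)=r\cdot s+r_0$ with $\hat h(s_a)=h_a$.

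If $\Pi r=0$, then $\hat h$ would depend only on $Ks$, contrary to the choice of the neuron. Thus $\Pi\ne0$, and $\nu=\|\Pi r\|^2$ is a positive short rational.

Apply the Lemma with $\eta_0=\min(\nu\eta,1/2)$, and set

$$W^*(s)=\frac{S(\hat h(s),\hat z(s))}{\nu},\qquad P^*=\frac{(\Pi r)(\Pi r)^T}{\nu}.$$

Then $\deg W^*\le2D$, $0\preceq P^*\preceq I$, and $\operatorname{tr}(P^*\Pi)=1$.

The polynomial $\hat F(s)=F(\hat h(s),\hat z(s))$ is short, has degree at most $D$, and vanishes on the sample. Hence $\hat F=\sum_i\gamma_iQ_i$ for a short vector $\gamma$. Lagrange's identity gives

$$\|\gamma\|^2\Omega-\hat F^2=\sum_{i<j}(\gamma_iQ_j-\gamma_jQ_i)^2.\tag{11}$$

Fix $a$, let $\kappa=Ks_a$, and take any $E\in\mathcal P$. On the affine space $\{s:Ks=\kappa\}$ we have

$$\hat z(s)=z_a,\qquad(\hat h(s)-h_a)^2=\nu\,(s-s_a)^TP^*(s-s_a).$$

For $z=z_a$, the right side of (10) minus the left side is a nonnegative polynomial in the single variable $t$, of degree at most $2p$. It is therefore a sum of squares of polynomials of degree at most $p\le D$. Substitute $t=\hat h(s)$, apply $E_\kappa$, use (11), and divide by $\nu$. This yields

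$$E_\kappa\big[W^*+(s-s_a)^TP^*(s-s_a)\big]-W^*(s_a)\le\frac{\lambda\|\gamma\|^2}{\nu}E_\kappa[\Omega]+\eta .$$

The number $\lambda\|\gamma\|^2/\nu$ and the coefficients of $W^*$ are bounded by $2^{\mathrm{poly}(n,B)}$. This bound uses only $n,B,p$ and the parameters in (6), none of which depends on $\mu$. Take $\mu$ to be this bound. Then $(W^*,P^*)\in\Theta$. Since $E_\kappa[\Omega]\ge0$, we obtain $G(W^*,P^*)\le\eta$. ∎

### Proof of Theorem 8

Clear the denominators of the labels and process the samples in order. Maintain an index set $I$ such that $\{\psi_i\}_{i\in I}$ is a basis for the span of the vectors seen so far. For a new sample $a$, compute a basis of the lattice

$$\Lambda=\Big\{r\in\mathbb Z^{I\cup\{a\}}:\sum_ir_iy_i=0\Big\}.$$

If $\Lambda\ne\{0\}$, apply Fact 2(a).

Suppose that this returns $r$ with $\|r\|\le H_1$. Then $w=\sum_ir_i\psi_i$ satisfies $\|w\|_\infty\le H$ and $\theta\cdot w=0$. By (9), $w=0$. Independence forces $r_a\ne0$, so $r$ gives the coordinates of $\psi_a$ in the current basis.

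Conversely, suppose that $\psi_a$ lies in the current span. Cramer's rule gives a nonzero integer relation with entries bounded by $H_0$, and this relation belongs to $\Lambda$. Fact 2(a) then returns a vector of norm at most $H_1$. So if no such vector is returned, $\psi_a$ is independent of the current basis, and we add $a$ to $I$.

At the end we know the coordinates of every $\psi_a$ in the final basis. By Cramer's rule they are ratios of minors bounded by $H_0$, with one common nonzero denominator. Multiplying by their least common denominator gives the vectors $\xi_a$. ∎

### Proof of Theorem 2

Take $\psi_a=(h_1(x_a),\dots,h_N(x_a))$, $M=N$ and $\beta=B$. For a fixed $w\ne0$, condition on all coefficients except one $\theta_j$ with $w_j\ne0$. This gives $\Pr[\theta\cdot w=0]\le2^{-T}$. So (9) fails with probability at most $(2H+1)^M2^{-T}$, which is at most $\delta'$ for the stated $T$.

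When (9) holds, Theorem 8 produces vectors $\xi_a$ in which every neuron is linear. The pairs $(x_a,\xi_a)$ satisfy (O), with a polynomial bit bound. By Theorem 7, the scalar labels are affine in $\kappa(x_a)$. Solving for the readout gives a consistent predictor whose description length is polynomial and independent of $m$. The counting argument in the proof of Theorem 1 completes the proof. ∎

### Proof of Theorem 3

**Expansion along paths.** For a neuron $j$ with pre-activation $z_j$, let $\sigma_j(x)=1$ if $z_j>0$ and $\sigma_j(x)=\alpha$ otherwise. Its value is $\sigma_jz_j$. Expanding (5) gives

$$y(x)=\sum_\pi\theta_\pi\psi_\pi(x),\tag{12}$$

where $\pi$ ranges over the paths from an input coordinate or a bias to the output.

The coefficient $\theta_\pi$ is the product of the parameters on the path, including the bias if the path starts at one. The feature $\psi_\pi$ is the product of the $\sigma_j$ on the path, multiplied by $x_i$ if the path starts at input $i$. There are at most $M=(d+L+1)k^L$ paths.

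Let $e$ be the denominator of $\alpha$. The vectors $e^L\psi(x)$ are integral, with entries bounded by $2^\beta$ for $\beta=B+\lceil L\log_2e\rceil$. This bound does *not* depend on the precision $B'$ of the weights.

**Unmixing.** The $\theta_\pi$ are distinct monomials in the parameters, of degree at most $L+1$. For $w\ne0$, the expression $\theta\cdot w$ is therefore a nonzero polynomial. By the Schwartz–Zippel lemma it vanishes with probability at most $(L+1)2^{-T}$. The usual induction proves that lemma for independent variables whose atoms have mass at most $2^{-T}$.

Hence (9) fails with probability at most $(2H+1)^M(L+1)2^{-T}$, which is at most $\delta'$ for the stated $T$. Assume that (9) holds, and apply Theorem 8 to the labels $e^Ly_a$. Every $\psi_\pi$ is then a linear function of $\xi_a$ on the sample.

**Observability.** Let $j$ be a hidden neuron and let $\pi$ be any path starting at its bias. Let $\pi'$ start at the bias of the next node of $\pi$ and follow the same route. Then

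$$\psi_\pi=\sigma_j\psi_{\pi'},\qquad\psi_{\pi'}\in\{1,\alpha,\dots,\alpha^{L-1}\}.$$

If $L=1$, then $\psi_{\pi'}=1$. So under either hypothesis of the theorem, $\psi_{\pi'}$ takes at most $L$ values, all nonzero. On these values $1/t$ agrees with a polynomial of degree at most $L-1$. Therefore $\sigma_j$ is, on the sample, a polynomial in $\xi_a$ of degree at most $L$.

By induction on $l$, every neuron in layer $l$ is a polynomial in $(x_a,\xi_a)$ of degree at most $lL+1$. Let $\tilde y_a$ list all monomials in $(x_a,\xi_a)$ of degree at most $L^2+1$. For fixed $L$, its dimension and bit length are polynomial, and every neuron is linear in it.

**Learning.** In layer $l$, multiply the pre-activations by $2^{B'l}e^{l-1}$ and the activations by $2^{B'l}e^l$. The hidden neurons now form a network as in Section 3.1, with $p=2$ and a polynomial bit bound. The pairs $(x_a,\tilde y_a)$ satisfy (O).

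By Theorem 7 the last hidden layer, and hence $y_a$, is affine in $\kappa(x_a)$. Solve for the readout and apply the counting argument in the proof of Theorem 1. ∎

### Proof of Theorem 4

Let $C=\{x\in\{0,1\}^d:z_i(x)\le0\text{ for }i=1,\dots,d\}$. The affine functions $z_i$ can be taken to have integer coefficients of polynomial length. Write $t_+=\max(t,0)$. In each case we turn the proposed learner into a learner for $C$.

**Part 1.** The ReLU network $\big(1-\sum_i(z_i)_+\big)_+$ computes $\mathbf 1_C$.

**Part 2.** We use an inactive ReLU to hide the perturbation, as Daniely, Srebro, and Vardi (2023) do. Consider

$$y=w\Big(b-\sum_iu_i(2z_i-1)_+\Big)_++y_0,\qquad w=b=1,\quad u_i=4,\quad y_0=0.$$

Perturb all parameters $T$-randomly, with $B'$ large enough that each moves by at most $1/(4(d+1))$.

On $C$, all first-layer pre-activations are at most $-3/4$, so $y=wb+y_0$. Outside $C$, one of them is at least $3/4$. The second-layer pre-activation is then at most $\frac54-\frac{15}4\cdot\frac34<0$, so $y=y_0$.

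A reduction that draws the perturbed $w,b,y_0$ itself can therefore compute exact labels from $\mathbf 1_C$. Since $wb\ne0$, a predictor for $y$ gives a predictor for $\mathbf 1_C$.

**Part 3.** We have

$$t_+=\frac{\phi_\alpha(t)+\alpha\phi_\alpha(-t)}{1-\alpha^2}.$$

So the network of Part 1 has the form (5), with $L=2$ and widths at most $2d$. Near these parameters its output is $2^{\mathrm{poly}(d)}$-Lipschitz in them, uniformly on the cube. Take $B'=T+\mathrm{poly}(d)$ sufficiently large, round the parameters to fixed point, and randomize their last $T$ bits. The output moves by less than $1/2$, so the rounded label is exactly $\mathbf 1_C(x)$. ∎
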